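\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem \ref{thm:oracle}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{An Elementary Strongly Polynomial Algorithm for\\ Integer Programs with a Graver-best Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018, Kouteck\'y, Levin and Onn showed that a Graver-best oracle for a matrix $A$ lets one solve every integer linear program with constraint matrix $A$ in a number of operations polynomial in the encoding length of $A$ alone. Their proof first makes the remaining data small, using the linear programming algorithm of Tardos, a proximity theorem, and the objective reduction of Frank and Tardos.

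Here we prove the full theorem without any of these three tools.
\begin{itemize}
\item The algorithm alternates oracle steps with the textbook procedure for moving to a vertex, with its step lengths rounded down.
\item The analysis is one pigeonhole count, which removes the dependence on the objective, the right-hand side and the bounds at once.
\end{itemize}
\end{abstract}

\section{Introduction}

We study the integer linear program
\begin{equation}\label{IP}
\min\{wx \mid Ax=b,\ l\le x\le u,\ x\in\Z^n\}, \tag{ILP}
\end{equation}
where $A\in\Z^{m\times n}$, $b\in\Z^m$, $w\in\Z^n$ and $l,u\in(\Z\cup\{\pm\infty\})^n$. The problem is NP-hard. For $n$-fold, tree-fold and multi-stage stochastic matrices, however, one can efficiently find a step that is at least as good as every feasible multiple of a Graver basis element. Repeating such \emph{Graver-best} steps reaches an optimum after a number of iterations that depends on the lengths of $w,b,l,u$~\cite{HOW}.

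The main theorem of Kouteck\'y, Levin and Onn~\cite{KLO} removes this dependence. Their algorithm solves the linear relaxation by the method of Tardos~\cite{Tar}, shrinks $b,l,u$ by proximity, and shrinks $w$ by the method of Frank and Tardos~\cite{FT}. Strong polynomiality is thus imported from two substantial earlier theorems. We show that it can be proved directly.

\subsection{Our Contributions}

We use the terminology of~\cite{KLO}, and write $\enc{\cdot}$ for binary encoding length. An oracle algorithm for \eqref{IP} is \emph{strongly polynomial} if it makes $\poly(\enc{A})$ arithmetic operations and queries, all on numbers of length $\poly(\enc{A,w,b,l,u})$. As in~\cite{KLO}, rounding down counts as an operation. Allowing both bounds an extra factor that is a computable function of some parameters defines \emph{strongly FPT} algorithms. To \emph{solve} \eqref{IP} is to return an optimum, or to report correctly that the program is infeasible or unbounded.

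Let $\Delta\ge 1$ be the largest absolute value of a subdeterminant of $A$, where the empty determinant is $1$. Since $\Delta\le\prod_{i,j}(1+|a_{ij}|)$, we have $\log\Delta\le\enc{A}$.

\begin{theorem}[{\cite[Theorem 1]{KLO}}]\label{thm:oracle}
Given a Graver-best oracle for $A$, a strongly polynomial oracle algorithm solves \eqref{IP}.
\end{theorem}

Our contribution is the proof in Section~\ref{sec:algo}; see Table~\ref{tab}. Its main loop makes $O(n^3\log^2(2n\Delta))$ queries and is analysed from first principles. Two textbook facts are cited, and they serve only to start the loop.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Task & Proof in \cite{KLO} & This proof\\
\midrule
Independence of $b,l,u$ & Tardos's algorithm and proximity & Lemmas~\ref{lem:round} and~\ref{lem:count}\\
Independence of $w$ & Frank--Tardos reduction & the same two lemmas\\
Geometric convergence & cited & Lemma~\ref{lem:decay}\\
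Infinite bounds & Tardos's algorithm and proximity & textbook size bound\\
Solving $Ax=b$ over $\Z$ & Hermite normal form & Hermite normal form\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:oracle}.}\label{tab}
\end{table}

For completeness we also derive the block structured applications. Let $\td_P(A)$ and $\td_D(A)$ be the primal and dual treedepth of $A$, and let $a=\max\{1,\max_{i,j}|a_{ij}|\}$.

\begin{theorem}[{\cite[Theorems 5 and 6]{KLO}}]\label{thm:td}
With the parameters $a$ and $\min\{\td_P(A),\td_D(A)\}$, problem \eqref{IP} has a strongly FPT algorithm.
\end{theorem}

The primal treedepth of a multi-stage stochastic matrix is at most the total width of its defining blocks. The dual treedepth of a tree-fold or $n$-fold matrix is at most their total height. So these classes are strongly FPT as well. We do not try to match explicit running times for them, such as that of~\cite[Theorem 4]{KLO}.

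\subsection{Interpretation of Results}

The proof rests on three observations. First, a Graver-best step shrinks the optimality gap by a fixed factor, so it suffices to limit the number of orders of magnitude that the gap visits.

Second, Gaussian elimination moves any feasible point, at no loss, to an integer analogue of a vertex, which we call a \emph{corner}.

Third, let $x^*$ be an optimum. Up to a small denominator, the gap of a corner equals $wQv$, where $v=(1,l-x^*,u-x^*)$ and $Q$ is a small integer matrix. The vectors $w$ and $v$ may be huge, but they are the same for all corners. Counting matrices then shows that such numbers occupy only polynomially many orders of magnitude.

\subsection{Related Work}

The later framework of Eisenbrand et al.~\cite{EHKKLO} gives sharper, non-constructive bounds on reduced objectives, but its strongly polynomial algorithms still solve the linear relaxation. Relaxation and proximity also underlie the faster algorithms of~\cite{CEHRW,CEPVW} and the recent 4-block algorithm of~\cite{LL}. We know of no earlier proof of Theorem~\ref{thm:oracle} that avoids them.

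Each of our ingredients has a precedent. Lemma~\ref{lem:decay} is known~\cite{HOW}, and we prove it by the argument of Cook, Fonlupt and Schrijver~\cite{CFS}. Step~3 of the algorithm is taken from~\cite{KLO}. The count in Lemma~\ref{lem:count} is a form of Goemans's lemma on geometrically decreasing subset sums, which Radzik~\cite{Rad} used to analyse the discrete Newton method; see also~\cite{GGJ}. For $0/1$ problems, where only $w$ is large, geometric convergence is known to give strongly polynomial bounds~\cite{DKS,DP}.

The closest algorithm is that of Dadush, Koh, Natura and V\'egh~\cite{DKNV} for \emph{linear} programs. It also mixes geometrically converging steps with steps that cancel circuits in the support. It then perturbs costs and fixes variables by proximity. What we add is the observation that Goemans's count applies to integer corners, and to all the large data simultaneously. Nothing then has to be fixed, perturbed or reduced.

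\paragraph{Organization.}
Section~\ref{sec:algo} contains the entire proof of Theorem~\ref{thm:oracle}. Section~\ref{sec:td}, which that proof does not use, builds the oracles for Theorem~\ref{thm:td}.

\section{The Graver-best Oracle Algorithm}\label{sec:algo}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. A set $B\subseteq[n]$ is \emph{independent} if the columns of $A$ indexed by $B$ are linearly independent. In that case some $|B|$ rows of these columns form a nonsingular matrix; let $D\in[\Delta]$ be the absolute value of its determinant. By Cramer's rule there are integers $c_{ij}$ with $|c_{ij}|\le\Delta$ such that
\begin{equation}\label{eq:cramer}
Dy_i=\sum_{j\notin B}c_{ij}\,y_j\qquad\text{for all } i\in[n]\text{ and all real }y\text{ with }Ay=0 .
\end{equation}
(For $i\notin B$, take $c_{ii}=D$ and $c_{ij}=0$ for $j\ne i$.) The two textbook facts are the following.

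\begin{description}
\item[(F1)] \emph{Hermite normal form}~\cite{KB}, \cite[Section 5.3]{Sch}. Given an integer matrix $A'$ of full row rank, one can compute in polynomial time a unimodular $U$ such that $A'U=(H\ \,0)$ with $H$ nonsingular.
\item[(F2)] \emph{Size of solutions}~\cite[Theorem 17.1]{Sch}. Let $(C\ \,d)$ be an integer matrix with $n+1$ columns whose subdeterminants have absolute value at most $\Theta$, where $\Theta\ge1$. Then $\operatorname{conv}\{x\in\Z^n\mid Cx\le d\}=\operatorname{conv}X+\operatorname{cone}Y$ for some sets $X,Y$ of integer vectors of $\ell_\infty$-norm at most $(n+1)\Theta$.
\end{description}

\paragraph{Graver bases and augmentation.}
A vector $y$ is \emph{conformal} to $z$, written $y\sqsubseteq z$, if each $y_i$ lies between $0$ and $z_i$. The \emph{Graver basis} $\G(A)$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$. By induction on the $\ell_1$-norm, every integer $z\in\ker A$ has a \emph{conformal decomposition}: it is a sum of elements of $\G(A)$ conformal to $z$, possibly with repetitions.

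\begin{definition}[Graver-best oracle]
Given $w,b,l,u$ and a feasible $x$, a \emph{Graver-best oracle} returns $h$ such that $x+h$ is feasible and $wh\le\lambda wg$ for all $g\in\G(A)$ and all integers $\lambda\ge0$ with $x+\lambda g$ feasible. The answer that no improving step exists is read as $h=0$.
\end{definition}

We query the oracle only with finite bounds. Until Section~\ref{sec:wrap}, assume that $l,u$ are finite and that \eqref{IP} is feasible. Fix an optimum $x^*$, used only in the analysis, and put $\gap(x)=w(x-x^*)$.

\begin{lemma}[Graver-best step $\Rightarrow$ geometric decay]\label{lem:decay}
If the oracle returns $h$ at $x$, then $\gap(x+h)\le(1-\frac1{2n})\gap(x)$.
\end{lemma}

\begin{proof}
We may assume $\gap(x)>0$. Let $g^1,\dots,g^q$ be the elements of $\G(A)$ conformal to $z=x^*-x$. Choose a vertex $\mu$ of the nonempty polytope $\{\mu\ge0\mid\sum_j\mu_jg^j=z\}$ that maximizes $\sum_j\mu_j$. It has at most $n$ nonzero entries. The remainder $z-\sum_j\lfloor\mu_j\rfloor g^j$ is an integer kernel vector conformal to $z$, so it is a sum of some number $s\ge 0$ of the $g^j$. Maximality gives $s\le\sum_j(\mu_j-\lfloor\mu_j\rfloor)<n$.

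Thus $z$ is a sum of at most $2n$ vectors $\lambda g^j$ with $\lambda$ a positive integer. Each of them is conformal to $z$, so $x+\lambda g^j$ lies coordinatewise between $x$ and $x^*$ and is feasible. One of them has $\lambda wg^j\le wz/(2n)=-\gap(x)/(2n)$, and $h$ is at least as good.
\end{proof}

\subsection{Corners}

\begin{definition}[Corner]
A feasible $x\in\Z^n$ is a \emph{corner} if there is an independent set $B$ such that, for every $j\notin B$, the entry $x_j$ is at distance less than $\Delta$ from $l_j$ or from $u_j$.
\end{definition}

\begin{lemma}[Rounding to a corner]\label{lem:round}
From any feasible point, $\poly(\enc A)$ operations produce a corner whose objective value is no larger.
\end{lemma}

\begin{proof}
Let $x$ be the point and set $B:=[n]$. While $B$ is dependent, do the following.

By Gaussian elimination find an independent $I\subset B$, an index $j\in B\setminus I$, and $y\in\ker A$ supported on $I\cup\{j\}$ with $y_j=1$. By \eqref{eq:cramer} for $I$, the vector $g=\pm Dy$ is integral and $\|g\|_\infty\le\Delta$. Choose the sign so that $wg\le0$. Replace $x$ by $x+\lambda g$ for the largest integer $\lambda\ge0$ that respects the bounds; this $\lambda$ is a minimum of at most $n$ rounded quotients. Now $x_i+g_i\notin[l_i,u_i]$ for some $i\in B$, so $x_i$ is at distance less than $\Delta$ from one of its bounds. Delete $i$ from $B$.

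A deleted coordinate never changes again. So after at most $n$ rounds $x$ is a corner.
\end{proof}

\begin{lemma}[Corners have few scales]\label{lem:count}
Let $x^1,\dots,x^k$ be corners with positive gaps such that $\gap(x^{t+1})\le\gap(x^t)/(2\Delta)$ for all $t<k$. Then $k=O(n^2\log(2n\Delta))$.
\end{lemma}

\begin{proof}
Put $v=(1,\,l-x^*,\,u-x^*)\in\Z^{2n+1}$. Let $x$ be a corner with independent set $B$, and let $y=x-x^*\in\ker A$. For $j\notin B$ we have
\[
y_j=(l_j-x^*_j)+r_j\quad\text{or}\quad y_j=(u_j-x_j^*)+r_j,\qquad r_j\in\Z,\ |r_j|<\Delta .
\]
Substituting this in \eqref{eq:cramer} gives $Dy=Qv$ for an integer $n\times(2n+1)$ matrix $Q$. The entries of its first column are the sums $\sum_jc_{ij}r_j$, and every other entry is $0$ or some $c_{ij}$. So all entries have absolute value at most $n\Delta^2$.

Let $D_t\in[\Delta]$ and $Q_t$ be obtained in this way from $x^t$, and consider the positive numbers
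\[
wQ_tv=D_t\gap(x^t),\qquad t\in[k].
\]
Each is at most half of the previous one, so each exceeds the sum of all later ones. Their $2^k$ subset sums are therefore distinct. The map $Q\mapsto wQv$ is linear, so the $2^k$ subset sums of $Q_1,\dots,Q_k$ are distinct too. These sums are integer matrices with entries of absolute value at most $kn\Delta^2$. Hence, with $N=n(2n+1)$,
\[
2^k\le(2kn\Delta^2+1)^{N}.
\]
Taking logarithms gives $k/N\le\log(k/N)+\log(3Nn\Delta^2)$. Since $\log s\le s/2+1$ for all $s>0$, we get $k\le2N\log(6Nn\Delta^2)$.
\end{proof}

\subsection{The Algorithm}\label{sec:wrap}

\begin{restated}
Given a Graver-best oracle for $A$, a strongly polynomial oracle algorithm solves \eqref{IP}.
\end{restated}

\begin{proof}
Step 1 is the main loop, and the other steps reduce the general problem to it. Assume $l\le u$, since otherwise the program is infeasible. In Steps 1--3 the bounds are finite.

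\medskip\noindent\textbf{Step 1: Optimizing from a feasible point $x$.} Repeat:
\begin{enumerate}
\item Replace $x$ by a corner, using Lemma~\ref{lem:round}.
\item Ask the oracle for a step $h$. If $wh=0$, return $x$. Otherwise set $x:=x+h$.
\end{enumerate}
The gap is a nonnegative integer that decreases in every round but the last, so the loop stops. By Lemma~\ref{lem:decay} it stops exactly when $\gap(x)=0$.

Let $x^0,\dots,x^T$ be the corners at which the oracle is queried, and let $p=\lceil2n\ln(2\Delta)\rceil$. By Lemmas~\ref{lem:decay} and~\ref{lem:round}, any $p$ consecutive rounds divide the gap by at least $2\Delta$. So Lemma~\ref{lem:count} applies to the $\lceil T/p\rceil$ corners $x^0,x^p,x^{2p},\dots$ of index less than $T$. This gives $T=O(n^3\log^2(2n\Delta))$, which is polynomial in $\enc A$.

\medskip\noindent\textbf{Step 2: Solving the equations.}
Let $A'$ be a maximal linearly independent set of rows of $A$, with right-hand side $b'$. Compute $U$ and $H$ by (F1), and put $z=U\binom{H^{-1}b'}{0}$. This takes $\poly(\enc A)$ operations, because $U$ and $H^{-1}$ depend only on $A$.

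Suppose that $Ax=b$ has an integer solution $x$. Then the integer vector $U^{-1}x$ begins with $H^{-1}b'$, so $z$ is integral. Moreover $A'z=A'x$, and hence $Az=b$. We therefore report infeasibility unless $z$ is an integer solution of $Az=b$.

\medskip\noindent\textbf{Step 3: Meeting the bounds.}
For $i=1,\dots,n$, if $z_i\notin[l_i,u_i]$, run Step 1 from the current $z$ with the coordinatewise relaxed bounds $\min\{l,z\}$ and $\max\{u,z\}$. Maximize $x_i$ if $z_i<l_i$, minimize $x_i$ if $z_i>u_i$, and replace $z$ by the result.

A bound that $z$ satisfies is not relaxed, so it stays satisfied. Every feasible point of \eqref{IP} obeys the relaxed bounds. Hence, if $z_i$ still violates its bound, \eqref{IP} is infeasible. If this never happens, the final $z$ is feasible, and one more run of Step 1, with the data $w,b,l,u$, finds an optimum.

\medskip\noindent\textbf{Step 4: Infinite bounds.}
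Let $K$ be the maximum of $1$ and the absolute values of the finite entries of $A,b,l,u$. Put $R=((n+1)K)^{n+2}$. Applied to the constraints of \eqref{IP}, (F2) yields sets $X,Y\subseteq[-R,R]^n$, which we do not compute. Use Steps 1--3 to solve \eqref{IP} twice, with the bounds truncated to $[-R,R]^n$ and to $[-2R,2R]^n$.

If the first program is infeasible, then $X=\emptyset$ and \eqref{IP} is infeasible. Suppose it is feasible. If $wy\ge0$ for all $y\in Y$, then $X$ contains an optimum of \eqref{IP}, so both runs return optima of \eqref{IP}. If $wy<0$ for some $y\in Y$, then \eqref{IP} is unbounded, and adding $y$ to the first answer shows that the second is strictly better. Comparing the two values tells us which case holds.

\medskip
Step 1 is run at most $2(n+1)$ times, so there are $\poly(\enc A)$ operations and queries in total. Every iterate has $\ell_\infty$-norm at most $\max\{2R,\|z\|_\infty\}$, with $z$ from Step 2. So all numbers, including the oracle's answers, have length $\poly(\enc{A,w,b,l,u})$.
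\end{proof}

\begin{remark}
The rounding in Step 1 cannot be left out. For maximum flow, augmenting along a path of maximum capacity is a Graver-best step. Queyranne~\cite{Que} showed that the number of such augmentations is not bounded in terms of the size of the network.
\end{remark}

\section{Primal and Dual Treedepth}\label{sec:td}

We follow the plan of~\cite{KLO,EHKKLO}: bound the norms of Graver elements, then search the short vectors by dynamic programming. The norm bounds go back to~\cite{AH,CM}. The induction in Lemma~\ref{lem:dual} is that of~\cite{KPW}. The second half of the proof of Lemma~\ref{lem:primal} is a qualitative form of a lemma of Klein~\cite{Kle}, whose known proofs also intersect cones; see~\cite{CEPVW}.

\subsection{Preliminaries}

The \emph{primal graph} of $A$ joins two columns if they are both nonzero in some row. The \emph{dual graph} is the primal graph of $A^{\mathsf T}$. A graph has \emph{treedepth} at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that every edge joins an ancestor to a descendant. Such a forest can be found in FPT time~\cite{RRVS}. We write $g_1(A)$ and $g_\infty(A)$ for the largest $\ell_1$- and $\ell_\infty$-norm in $\G(A)$.

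\subsection{Norm Bounds}

\begin{lemma}[Bounded $\td_D$ $\Rightarrow$ bounded $g_1$]\label{lem:dual}
$g_1(A)$ is at most a computable function of $a$ and $\td_D(A)$.
\end{lemma}

\begin{proof}
We use induction on $\td_D(A)$. A matrix without rows has $g_1=1$. A Graver element is supported on one zero column or on the columns of one component of the dual graph, so assume this graph is connected. Deleting a suitable row $c$ then leaves a matrix $A'$ of smaller dual treedepth, and induction gives a bound $g_1(A')\le M$.

Decompose $g\in\G(A)$ conformally into $h^1,\dots,h^q\in\G(A')$. The integers $ch^j$ lie in $[-aM,aM]$ and sum to zero. Order them so that a nonzero partial sum is always followed by a term of the opposite sign. Then all partial sums lie in $[-aM,aM]$. The $q$ nonempty partial sums are distinct, since otherwise a nonempty proper subfamily of the $h^j$ would sum to a vector of $\ker A$. Hence $\|g\|_1\le qM\le(2aM+1)M$.
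\end{proof}

\begin{lemma}[Bounded $\td_P$ $\Rightarrow$ bounded $g_\infty$]\label{lem:primal}
$g_\infty(A)$ is at most a computable function of $a$ and $\td_P(A)$.
\end{lemma}

\begin{proof}
Suppose that deleting $k$ marked columns leaves primal treedepth at most $d$. We show by induction on $d$ that $g_\infty(A)$ is \emph{bounded}, meaning at most a computable function of $a,k,d$. The lemma is the case $k=0$. If all columns are marked, as happens for $d=0$, there are only finitely many possible sets of rows, and the claim follows.

Otherwise split vectors as $x=(x^0,x^1,\dots,x^q)$, according to the marked columns and the components of the remaining graph. Let $A^{(i)}$ consist of the columns of $x^0,x^i$ and the rows supported on them. Then $Ax=0$ if and only if $A^{(i)}(x^0,x^i)=0$ for all $i\in[q]$. Marking one more column of $A^{(i)}$ lowers $d$, so $g_\infty(A^{(i)})\le M$ for a bounded $M$.

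Let $g\in\G(A)$, and decompose each $(g^0,g^i)$ conformally into elements of $\G(A^{(i)})$. Call the marked part of a summand its \emph{head}. A summand with head $0$, padded with zeros, lies in $\ker A$; it then equals $g$, and we are done. Otherwise each decomposition has at most $\|g^0\|_1$ summands, so it suffices to bound $g^0$.

Let the columns of $V$ be the distinct heads. They are nonzero and conformal to $g^0$, and there are at most $(2M+1)^k$ of them. Counting heads in the $i$-th decomposition gives a point $\mu^i$ of the polytope $\{\mu\ge0\mid V\mu=g^0\}$. The vertices $\xi^1,\dots,\xi^p$ of this polytope have distinct supports, so $p$ is bounded. As $\mu^i$ is a convex combination of them, $\mu^i\ge\xi^{j(i)}/p$ for some $j(i)$. The tuple $(\xi^1,\dots,\xi^p)$ lies in the cone
\[
\{(\nu^1,\dots,\nu^p)\ge0\mid V\nu^1=\dots=V\nu^p\}.
\]
By Cramer's rule this cone is generated by boundedly many nonzero integer vectors of bounded norm. Write the tuple as a nonnegative combination of them. If no coefficient exceeds $p$, then $g^0=V\xi^1$ is bounded.

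Suppose instead that a generator $(\nu^1,\dots,\nu^p)$ has coefficient $\alpha>p$. Then $\nu^{j(i)}\le\mu^i$, so from the $i$-th decomposition we can select summands whose heads are counted by $\nu^{j(i)}$. For every $i$ their sum has the same head $y^0=V\nu^1\ne0$. These sums therefore combine into an integer vector $y\in\ker A$ with $0\ne y\sqsubseteq g$. Since $\alpha y^0\sqsubseteq g^0$ and $\alpha>1$, we have $y\ne g$, contradicting $g\in\G(A)$.
\end{proof}

\subsection{The Oracles}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
Let $d$ be the smaller treedepth, fix a forest for it, and let $M$ be the bound from the corresponding lemma. By Section~\ref{sec:algo} it suffices to realize the oracle for finite bounds.

In a best improving step $\lambda g$ with $g\in\G(A)$, the length $\lambda$ is maximal. So it equals $\lfloor(u_i-x_i)/s\rfloor$ or $\lfloor(x_i-l_i)/s\rfloor$ for some $i\in[n]$ and $s\in[M]$. For each of these at most $2Mn$ values we find an integer $h$ with
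\[
Ah=0,\qquad l\le x+\lambda h\le u,\qquad\|h\|_\infty\le M
\]
that is at least as good as every Graver element obeying these constraints. We return the best $\lambda h$.

In the primal case, try all values of a root variable and recurse independently on its subtrees. The support of each row lies on a root-leaf path, and the row is checked once its deepest variable is set. This takes $(2M+1)^d\poly(\enc A)$ operations.

In the dual case, the support of each column $A_j$ lies on a root-leaf path. Sort the columns by the preorder position of their deepest nonzero row, with zero columns first. A row that is nonzero both in the first $j$ columns and in the later ones lies on the path from a root to the deepest row of $A_j$. So for $h\in\G(A)$, the prefix sum $\sum_{i\le j}h_iA_i$ vanishes outside at most $d$ known rows, and its entries lie in $[-aM,aM]$. Dynamic programming over such prefix sums, starting and ending at $0$, has at most $(2aM+1)^d$ states for each $j$ and finds the required $h$.
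\end{proof}

\section{Outlook}

Two questions remain about the loop in Step 1. First, how many rounds does it really need? Lemma~\ref{lem:count} treats $Q$ as an arbitrary small matrix, and the structure of $Q$ may allow a better count. Second, can rounding to a corner be done in near-linear time for matrices of small treedepth? Progress on both would narrow the distance to the running times of~\cite{CEHRW,CEPVW}.

\begin{thebibliography}{99}\small

\bibitem{AH} M.~Aschenbrenner and R.~Hemmecke. Finiteness theorems in stochastic integer programming. \emph{Found. Comput. Math.} 7, 2007.

\bibitem{CM} L.~Chen and D.~Marx. Covering a tree with rooted subtrees: parameterized and approximation algorithms. \emph{SODA}, 2018.

\bibitem{CFS} W.~Cook, J.~Fonlupt and A.~Schrijver. An integer analogue of Carath\'eodory's theorem. \emph{J. Combin. Theory Ser. B} 40, 1986.

\bibitem{CEHRW} J.~Cslovjecsek, F.~Eisenbrand, C.~Hunkenschr\"oder, L.~Rohwedder and R.~Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. \emph{SODA}, 2021.

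\bibitem{CEPVW} J.~Cslovjecsek, F.~Eisenbrand, M.~Pilipczuk, M.~Venzin and R.~Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. \emph{ESA}, 2021.

\bibitem{DKNV} D.~Dadush, Z.~K.~Koh, B.~Natura and L.~A.~V\'egh. On circuit diameter bounds via circuit imbalances. \emph{IPCO}, 2022. arXiv:2111.07913.

\bibitem{DKS} J.~A.~De Loera, S.~Kafer and L.~Sanit\`a. Pivot rules for circuit-augmentation algorithms in linear optimization. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{DP} A.~Deza and S.~Pokutta. Tighter bounds for maximum-ratio augmentation. arXiv:2612.18537, 2026.

\bibitem{EHKKLO} F.~Eisenbrand, C.~Hunkenschr\"oder, K.-M.~Klein, M.~Kouteck\'y, A.~Levin and S.~Onn. An algorithmic theory of integer programming. arXiv:1904.01361, 2019.

\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.

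\bibitem{GGJ} M.~X.~Goemans, S.~Gupta and P.~Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. \emph{IPCO}, 2017.

\bibitem{HOW} R.~Hemmecke, S.~Onn and R.~Weismantel. A polynomial oracle-time algorithm for convex integer minimization. \emph{Math. Program.} 126, 2011.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8, 1979.

\bibitem{Kle} K.-M.~Klein. About the complexity of two-stage stochastic IPs. \emph{Math. Program.} 192, 2022.

\bibitem{KPW} D.~Knop, M.~Pilipczuk and M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. \emph{STACS}, 2019.

\bibitem{KLO} M.~Kouteck\'y, A.~Levin and S.~Onn. A parameterized strongly polynomial algorithm for block structured integer programs. \emph{ICALP}, 2018. Theorem numbers follow arXiv:1802.05859.

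\bibitem{LL} A.~Lassota and K.~Ligthart. Solving 4-block integer linear programs faster using affine decompositions of the right-hand sides. arXiv:2601.23083, 2026.

\bibitem{Que} M.~Queyranne. Theoretical efficiency of the algorithm ``capacity'' for the maximum flow problem. \emph{Math. Oper. Res.} 5, 1980.

\bibitem{Rad} T.~Radzik. Newton's method for fractional combinatorial optimization. \emph{FOCS}, 1992.

\bibitem{RRVS} F.~Reidl, P.~Rossmanith, F.~S\'anchez Villaamil and S.~Sikdar. A faster parameterized algorithm for treedepth. \emph{ICALP}, 2014.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Tar} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.} 34, 1986.

\end{thebibliography}

\end{document}
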